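# When Does Self-Assurance Guarantee Learning the True Probabilities?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian machine may be certain that it will learn the true probabilities and still fail in the actual world. We prove that, for any analytic class of processes, if every Bayesian with a prior on the class has this certainty, then one machine reporting empirical frequencies learns every process in the class. Otherwise one random choice of process defeats all machines. Quantitatively, the best guaranteed error is at most twice the worst Bayes error, and the factor two is optimal. The successful machine cannot always be a Bayesian with a prior on the class. For binary data we also characterize exact learning and find all rates of convergence at which success under each prior implies success everywhere.

## 1. Introduction

Kim (2024, Theorem 4.36) argues that a machine learns a true probability exactly when it can observe that probability directly, as the empirical frequency of a population. Learning there has an objective part, being correct, and a subjective part, being self-assured of correctness. The theorem concerns a probability that settles at one value along a path, and its notion of success is partly informal.

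For probabilities that keep changing, the closest result we know is due to Noguchi (2015). He characterizes the classes of processes whose conditional probabilities can be learned in the limit as those eventually generated by countably many conditioning rules. Both characterizations describe what exists when learning is possible. They do not say whether subjective success implies objective success, or whether Nature has a single strategy that prevents learning whenever it is impossible.

This paper answers these questions. Our main result, Theorem 4.4, says that four properties of an analytic class of processes are equivalent:

1. One machine learns the true probabilities of every process in the class.
2. These probabilities are directly observable.
3. Every Bayesian with a prior on the class is self-assured of learning them.
4. No random choice of a process forces a fixed positive error on all machines.

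We assume neither stationarity nor independence, and the true probabilities may depend on facts that the machine never sees. For finite alphabets without such hidden facts, the equivalence of the first two properties is essentially Noguchi's. The new step is that the last two imply the first two, together with a sharp quantitative bound for classes that cannot be learned.

The proof has two stages. We first show that, unless Nature can force a given error, the class splits into countably many pieces, each with a machine that achieves that error. We then use these machines to sort past days into populations, and report the frequency in the narrowest population that is large enough. The second stage doubles the error, and no method avoids this loss.

Three further results mark the scope of the theorem. A learnable class may defeat every Bayesian with a prior on it, which settles a case of a question of Ryabko (2009). For binary data, we characterize learning under Kim's stricter criterion, exact correctness on all but finitely many days, and determine at which intermediate rates subjective success suffices. Finally, the factor two disappears for time-averaged losses, which answers the minimax question of Ryabko (2016). Proofs are in Appendix A, and earlier work is discussed in Appendix B.

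## 2. Notations and Definitions

The data $X_1,X_2,\dots$ take values in a countable discrete set $\mathcal X$. Fix an event $A\subseteq\mathcal X$, and write $Y_t=1\{X_t\in A\}$ and $X^t=(X_1,\dots,X_t)$. Let $\Omega=([0,1]\times\mathcal X)^{\mathbb N}$ have coordinates $p_0,X_1,p_1,X_2,\dots$. The data available on day $t$ and the facts up to day $t$ are
$$\mathcal D_t=\sigma(X^t),\qquad \mathcal B_t=\sigma(X^t,p_0,\dots,p_t).$$

**Definition 2.1.** A *world* is a probability measure $P$ on $\Omega$ such that $P(X_{t+1}\in A\mid\mathcal B_t)=p_t$ almost surely for every $t\ge0$. We call $p_t$ the *true probability* on day $t$. The world is *transparent* if each $p_t$ is almost surely a function of $X^t$. It is *binary* if $\mathcal X=\{0,1\}$ and $A=\{1\}$. A *class* is a nonempty set of worlds.

Any process, with any filtration containing its data, gives a world by recording the conditional probabilities of $A$. We write $P^X$ for the law of the data. Each law on $\mathcal X^{\mathbb N}$ determines one transparent world, and this correspondence is weakly continuous.

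A measure is a world exactly when $E[h\cdot(Y_{t+1}-p_t)]=0$ for all $t$ and all bounded continuous $\mathcal B_t$-measurable $h$. Hence the worlds form a Polish space $\mathcal W$ under weak convergence, and mixtures of worlds are worlds.

**Definition 2.2.** A *machine* is a function $f$ from finite data strings to $[0,1]$. Its forecast on day $t$ is $f_t=f(X^t)$, and its *error* in $P$ is
$$e(f,P)=E_P\Big[\limsup_{t\to\infty}|f_t-p_t|\Big].$$
It *learns* $P$ if $e(f,P)=0$. A class is *learnable* if one machine learns all its members.

Learnability has to refer to a class, since a single transparent world is learned by its own table of probabilities. Our machines may consult such an infinite table. Appendix D explains what holds for Turing machines.

We next define direct observation in a way that lets the relevant population change from day to day.

**Definition 2.3.** A *reference system* is a sequence $a_1,a_2,\dots$ of $\{0,1\}$-valued functions of finite data strings, called *attributes*. The *population of depth $k$* on day $t\ge1$ is
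$$S_{t,k}=\{0\le s<t:\ a_j(X^s)=a_j(X^t)\text{ for all }j\le k\}.$$
Let $k(t)$ be the largest $k\ge0$ with $|S_{t,k}|\ge2^k$, and put $S_t=S_{t,k(t)}$. The *frequency machine* of the system forecasts $g_0=0$ and
$$g_t=\frac1{|S_t|}\sum_{s\in S_t}Y_{s+1}.$$
A class is *directly observable* if some frequency machine learns all its members.

The attributes of day $s$ are fixed before the outcome $Y_{s+1}$ is seen. When all attributes are constant, $g_t$ is the running mean, which is the empirical distribution in Kim (2024).

## 3. Two Kinds of Success

### 3.1 Self-Assurance vs. True Guarantee

A *prior* on a class $\mathcal C$ is a Borel probability measure $\pi$ on $\mathcal W$ carried by a Borel subset of $\mathcal C$. It defines the mixture $P_\pi=\int P\,\pi(dP)$, and $e(f,P_\pi)=\int e(f,P)\,\pi(dP)$.

**Definition 3.1.** The *Bayesian* with prior $\pi$ forecasts $b^\pi_t=P_\pi(X_{t+1}\in A\mid\mathcal D_t)$. It is *self-assured* if $P_\pi(b^\pi_t-p_t\to0)=1$.

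Dawid (1982) shows that every Bayesian is certain of being calibrated. Self-assurance in our sense is stronger. A Bayesian with the uniform prior on deterministic binary sequences always forecasts $1/2$. It is certain of being calibrated, and also certain of missing the true probability by $1/2$ every day.

A prior can also be read as a strategy of Nature, who draws a world once and never looks at the forecasts.

**Definition 3.2.** The *upper* and *lower values* of $\mathcal C$ are
$$\overline V(\mathcal C)=\inf_f\sup_{P\in\mathcal C}e(f,P),\qquad \underline V(\mathcal C)=\sup_\pi\inf_f e(f,P_\pi).$$
Nature is *perverse* on $\mathcal C$ if $\underline V(\mathcal C)>0$.

### 3.2 What Does Learning Imply for a Bayesian?

One direction is an easy consequence of martingale convergence.

**Lemma 3.3.** *If $\mathcal C$ is learnable, then every Bayesian with a prior on $\mathcal C$ is self-assured.*

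The converse is harder. Each Bayesian ignores a set of worlds of prior probability zero, and there are uncountably many Bayesians to reconcile. The usual minimax theorems do not apply directly, because $e(f,P)$ is not lower semicontinuous in $f$ for the product topology.

## 4. Does Self-Assurance Suffice?

### 4.1 From Priors to Populations

We need one regularity assumption.

**Assumption 4.1.** The class is *analytic*, that is, a continuous image of $\mathbb N^{\mathbb N}$.

This covers every Borel class and every class with a Borel parametrization by a Polish space. Appendix C shows that the assumption cannot be dropped.

The first lemma passes from priors to countably many machines. We state it abstractly because we use it for three losses.

**Lemma 4.2.** *Let $\mathcal M$ be a nonempty compact convex metrizable subset of a locally convex space, and let $\mathcal C$ be a nonempty analytic subset of a Polish space $\mathcal Z$. For $1\le n\le m$, let $L_{n,m}:\mathcal M\times\mathcal Z\to\mathbb R$ be uniformly bounded, jointly continuous, convex in the first argument, nondecreasing in $m$ and nonincreasing in $n$. Put*
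$$L=\inf_n\sup_{m\ge n}L_{n,m},\qquad v=\sup_\pi\inf_{f\in\mathcal M}\int L(f,P)\,\pi(dP),$$
*where $\pi$ ranges over priors on $\mathcal C$. Then there are $f^1,f^2,\ldots\in\mathcal M$ such that $\inf_iL(f^i,P)\le v$ for every $P\in\mathcal C$.*

The second lemma passes from countably many machines to one reference system.

**Lemma 4.3.** *For any machines $f^1,f^2,\dots$ there is a frequency machine $g$ such that, almost surely in every world,*
$$\limsup_t|g_t-p_t|\le2\inf_i\limsup_t|f^i_t-p_t|.$$

Together they give the main theorem.

**Theorem 4.4.** *For every analytic class $\mathcal C$ there is a frequency machine $g$ such that*
$$\underline V(\mathcal C)\le\overline V(\mathcal C)\le\sup_{P\in\mathcal C}e(g,P)\le2\,\underline V(\mathcal C).\tag{1}$$
*Moreover, the following are equivalent.*

*(i) $\mathcal C$ is learnable.*

*(ii) $\mathcal C$ is directly observable.*

*(iii) Every Bayesian with a prior on $\mathcal C$ is self-assured.*

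*(iv) Nature is not perverse on $\mathcal C$.*

Two consequences deserve mention. First, to prove that a class is learnable it is enough to treat one prior at a time, discarding a null set of worlds for each. Second, if each machine fails in some world, then one lottery over worlds forces a fixed positive error on all machines. By Fubini's theorem it does so for randomized machines too.

The theorem also joins the problem of Noguchi (2015) to the learnable representations of Jackson et al. (1999). For finite $\mathcal X$, say that a law $\rho$ *weakly merges* with a law $\mu$ if $\rho(\cdot\mid X^t)-\mu(\cdot\mid X^t)\to0$ $\mu$-almost surely, where these are the distributions of the next symbol (Kalai & Lehrer, 1994).

**Corollary 4.5.** *Let $\mathcal X$ be finite and let $\mathcal C$ be an analytic set of laws on $\mathcal X^{\mathbb N}$. Some law weakly merges with every member of $\mathcal C$ if and only if, for every prior $\pi$ on $\mathcal C$, the mixture $\int\mu\,\pi(d\mu)$ weakly merges with $\pi$-almost every member.*

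The constant in (1) cannot be improved by any kind of machine.

**Theorem 4.6.** *There is an analytic class of transparent binary worlds, each with independent data, for which $\underline V=1/4$ and $\overline V=1/2$.*

### 4.2 Can the Learner Be a Bayesian?

When all Bayesians are self-assured, one might expect one of them to succeed everywhere. Ryabko (2009) proves that a predictable class is always predicted by a mixture of its members, both in total variation and in expected average Kullback–Leibler divergence. He asks whether this extends to other criteria, such as those without time averaging or with probability one. For almost sure convergence of the next forecast, it does not.

**Theorem 4.7.** *There is a Borel class $\mathcal C$ of transparent binary worlds that is learned by a Turing machine and has the following property. For every prior $\pi$ on $\mathcal C$ there is $P\in\mathcal C$ with*
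$$P\Big(\limsup_t|b^\pi_t-p_t|\ge\tfrac14\Big)=1.$$
*Every data string of positive $P$-probability has positive $P_\pi$-probability.*

On this class every Bayesian is self-assured, and every Bayesian fails in some world, while a frequency machine succeeds in all of them.

### 4.3 Can the True Probabilities Be Learned Exactly?

Kim (2024) requires the forecast to equal the true probability with finitely many exceptions. The truth condition of Kim & Kang (2026) requires convergence. These are the two ends of a scale. In this subsection all worlds are binary.

**Definition 4.8.** Let $r=(r_t)$ be a sequence in $[0,1]$. Write $u_t=o(r_t)$ if, for every $\varepsilon>0$, we have $|u_t|\le\varepsilon r_t$ for all large $t$. A machine *learns $P$ at rate $r$* if $f_t-p_t=o(r_t)$ $P$-almost surely. A class is *learnable at rate $r$* if one machine learns all its members at that rate. It is *subjectively learnable at rate $r$* if, for each prior $\pi$ on it, some machine learns $P_\pi$ at that rate.

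Thus $r\equiv1$ gives Definition 2.2, and $r\equiv0$ gives exact learning. Call a class *dominated* if its data laws are all absolutely continuous with respect to one probability measure.

**Theorem 4.9.** *Suppose that $\sum_tr_t<\infty$. For an analytic class $\mathcal C$ of binary worlds, the following are equivalent.*

*(i) $\mathcal C$ is learnable at rate $r$.*

*(ii) $\mathcal C$ is subjectively learnable at rate $r$.*

*(iii) $\mathcal C$ is dominated, and each subclass with at most two members is learnable at rate $r$.*

*The equivalence of (i) and (iii) holds without analyticity.*

For example, i.i.d. coins with biases in a set $\Theta$ are exactly learnable if and only if $\Theta$ is countable, although they are directly observable for every $\Theta$.

Subjective success therefore suffices at both ends of the scale. It fails to suffice at every remaining rate.

**Theorem 4.10.** *Subjective learnability at rate $r$ implies learnability at rate $r$ for all analytic classes of binary worlds if and only if*
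$$\liminf_tr_t>0\qquad\text{or}\qquad\sum_tr_t<\infty.$$

### 4.4 What If Errors Are Averaged over Time?

The factor two in (1) is caused by errors on rare days. To discount such days, define
$$\bar e(f,P)=E_P\Big[\limsup_t\frac1t\sum_{s<t}(f_s-p_s)^2\Big].$$
For finite $\mathcal X$ and laws $\rho,\mu$ on $\mathcal X^{\mathbb N}$, also define
$$d_t(\rho,\mu)=\sum_{x\in\mathcal X^t}\mu(x)\log\frac{\mu(x)}{\rho(x)},\qquad D(\rho,\mu)=\limsup_t\frac{d_t(\rho,\mu)}t.$$
Ryabko (2016, Section 4) leaves open whether the upper and lower values for $D$ coincide.

**Theorem 4.11.** *(a) For every analytic class $\mathcal C$ of worlds,*
$$\min_f\sup_{P\in\mathcal C}\bar e(f,P)=\sup_\pi\inf_f\int\bar e(f,P)\,\pi(dP).$$

*(b) For finite $\mathcal X$ and every nonempty analytic set $\mathcal C$ of laws on $\mathcal X^{\mathbb N}$,*
$$\min_\rho\sup_{\mu\in\mathcal C}D(\rho,\mu)=\sup_\pi\inf_\rho\int D(\rho,\mu)\,\pi(d\mu).$$

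For arbitrary sets of laws, equality (b) can fail (Appendix C).

## 5. Conclusion

For an analytic class of worlds, exactly one of two cases holds.

- **Nature is perverse.** No machine learns the class, and some Bayesian is not self-assured. A frequency machine still comes within a factor two of the error that Nature can force (Theorem 4.4), and this factor is optimal (Theorem 4.6).
- **Nature is not perverse.** Every Bayesian is self-assured, and the true probabilities are directly observable (Theorem 4.4).

Within the second case:

- It can happen that no Bayesian with a prior on the class learns the whole class (Theorem 4.7).
- For binary data, exact learning is possible precisely when the class is dominated and each pair of its worlds is exactly learnable (Theorem 4.9).

These results concern the information in the data, and they give no bound on computation. They also treat self-assurance as subjective probability one. We do not address the proof-theoretic notion of assurance in Kim & Kang (2026).

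## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.

## Appendix A. Proofs of the Lemmas, Theorems and Corollary

We use four standard facts.

**(F1)** If events $E_t$ are adapted to a filtration $(\mathcal G_t)$, then almost surely infinitely many occur if and only if $\sum_tP(E_t\mid\mathcal G_{t-1})=\infty$. This is Lévy's form of the Borel–Cantelli lemma.

**(F2)** Let $\rho$ be a data law and $I$ a countably valued measurable function of the data sequence. Then there are functions $I_t$ of $X^t$ such that, $\rho$-almost surely, $I_t=I$ for all large $t$. By Lévy's zero–one law, one may take the value with conditional probability above $1/2$ whenever it exists.

**(F3)** If $0\le Z_t\le1$ and $Z_t\to0$ almost surely, then $E[Z_t\mid\mathcal D_t]\to0$ almost surely (Blackwell & Dubins, 1962). Indeed, the upper limit is at most $E[\sup_{s\ge n}Z_s\mid\mathcal D_\infty]$ for every $n$.

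**(F4)** The irrationals in $[0,1]$ are not a countable union of closed sets, and the indicator of the rationals is not a pointwise limit of continuous functions. Both follow from Baire's theorem.

**Proof of Lemma 3.3.** Let $f$ learn $\mathcal C$. Then $|f_t-p_t|\to0$ $P_\pi$-almost surely. Under $P_\pi$ we have $b^\pi_t=E[p_t\mid\mathcal D_t]$, so by (F3),
$$|b^\pi_t-f_t|\le E\big[|p_t-f_t|\ \big|\ \mathcal D_t\big]\to0.$$
Hence $b^\pi_t-p_t\to0$. *Q.E.D.*

**Proof of Lemma 4.2.** Write $L_n=\sup_mL_{n,m}$ and fix $c>v$. Call a set $E\subseteq\mathcal Z$ *small* if there are $f$ and $n$ with $L_n(f,P)\le c$ for all $P\in E$. It suffices to show that $\mathcal C$ is a countable union of small sets. The lemma then follows by collecting the witnesses $f$ for $c=v+1/j$, $j\ge1$, since $L\le L_n$.

*Step 1: a finite lottery.* Suppose that $E$ is not small, and fix $n$. We claim that there are $P_1,\dots,P_l\in E$, open sets $G_i\ni P_i$ and a probability vector $w$ such that
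$$\sum_iw_i\inf_{P\in G_i}L_n(f,P)\ge c\qquad\text{for all }f\in\mathcal M.\tag{2}$$

The open sets $\{f:L_{n,m}(f,P)>c\}$, for $P\in E$ and $m\ge n$, cover $\mathcal M$. By compactness and monotonicity, there are $P_1,\dots,P_l\in E$ and one $m$ with $\max_iL_{n,m}(f,P_i)>c$ for all $f$. The set
$$\{y\in\mathbb R^l:\ \text{for some }f,\ y_i\ge L_{n,m}(f,P_i)\text{ for all }i\}$$
is closed, convex and upward closed, and it omits $(c,\dots,c)$. Strict separation gives a probability vector $w$ and $\delta>0$ such that $\sum_iw_iL_{n,m}(f,P_i)\ge c+\delta$ for all $f$.

By joint continuity and compactness of $\mathcal M$, each $P_i$ has an open neighborhood $G_i$ on which $\sup_f|L_{n,m}(f,P)-L_{n,m}(f,P_i)|\le\delta$. This proves (2).

*Step 2: a kernel.* Suppose that $\mathcal C$ is not a countable union of small sets. Let $\varphi:\mathbb N^{\mathbb N}\to\mathcal C$ be a continuous surjection. A *cylinder* is the set of extensions of a finite word. Let $U$ be the union of all cylinders whose image is a countable union of small sets, and let $K$ be its complement.

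There are countably many cylinders, so $\varphi(U)$ is a countable union of small sets. Hence $K\ne\emptyset$. If a cylinder $O$ meets $K$, then $\varphi(O\cap K)$ is not small. Otherwise the inclusion $\varphi(O)\subseteq\varphi(O\cap K)\cup\varphi(U)$ would give $O\subseteq U$.

*Step 3: a tree of lotteries.* We build a finitely branching tree of cylinders that meet $K$, with root $\mathbb N^{\mathbb N}$. At a node $O$ of depth $n-1$, apply Step 1 to $\varphi(O\cap K)$ and $n$. Choose $z_i\in O\cap K$ with $\varphi(z_i)=P_i$. The $i$th child of $O$ is a cylinder, given by a strictly longer word, that contains $z_i$ and lies in $O\cap\varphi^{-1}(G_i)$.

Choose a random branch by moving from each node to its $i$th child with probability $w_i$. The cylinders along the branch intersect in one point $z$. Let $\pi$ be the law of $\varphi(z)$. The space of branches is compact and $z$ depends continuously on the branch, so $\pi$ is carried by a compact subset of $\mathcal C$.

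Condition on the node at depth $n-1$ and apply (2). This gives $\int L_n(f,P)\,\pi(dP)\ge c$ for all $f$ and $n$. By bounded convergence, $\int L(f,P)\,\pi(dP)\ge c$ for all $f$, which contradicts $c>v$. *Q.E.D.*

**Proof of Lemma 4.3.** Let the attributes enumerate the functions $1\{f^i(x)>q\}$, for $i\ge1$ and rational $q\in[0,1]$. The *pattern* of a day at depth $k$ is the list of its first $k$ attributes.

First, $k(t)\to\infty$ on every path. If $k(t)<k$, then fewer than $2^k$ earlier days share the depth-$k$ pattern of day $t$. There are $2^k$ patterns, so this happens on at most $4^k$ days. It follows that $|S_t|\to\infty$. Also, any finite grid of thresholds for $f^i$ is eventually among the first $k(t)$ attributes. Hence, for each $i$,
$$\max_{s\in S_t}|f^i_s-f^i_t|\to0.\tag{3}$$

Now fix a world. For a pattern $u$ of length $|u|$, let $\tau_1,\tau_2,\dots$ be the successive days with that pattern, with $\tau_j=\infty$ if there is no $j$th such day. These are stopping times. Therefore
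$$M_{u,n}=\sum_{j\le n}1\{\tau_j<\infty\}\,(Y_{\tau_j+1}-p_{\tau_j})$$
is a martingale for the filtration $(\mathcal B_{\tau_{n+1}})_n$, with increments bounded by $1$. Azuma's inequality gives $P(|M_{u,n}|>\varepsilon n)\le2e^{-\varepsilon^2n/2}$.

For each $n$ there are fewer than $2n$ patterns with $2^{|u|}\le n$. So these probabilities are summable over all pairs $(u,n)$ with $2^{|u|}\le n$. Almost surely, for each rational $\varepsilon>0$, only finitely many such pairs have $|M_{u,n}|>\varepsilon n$.

The population $S_t$ consists of the first $n=|S_t|$ days with some pattern $u$, where $2^{|u|}\le n$. Since $|S_t|\to\infty$, almost surely
$$g_t-\frac1{|S_t|}\sum_{s\in S_t}p_s\to0.\tag{4}$$
By (3) and (4), for each $i$,
$$|g_t-p_t|\le\frac1{|S_t|}\sum_{s\in S_t}|p_s-f^i_s|+|f^i_t-p_t|+o(1).$$
Any fixed finite set of days contributes nothing to the average in the limit. So each of the first two terms has upper limit at most $\limsup_t|f^i_t-p_t|$. *Q.E.D.*

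**Proof of Theorem 4.4.** Let $\mathcal M$ be the set of machines with the product topology. It is convex, compact and metrizable, because there are countably many data strings. Put
$$L_{n,m}(f,P)=E_P\max_{n\le t\le m}|f_t-p_t|.$$
The integrand is convex in $f$, bounded, and jointly continuous on $\mathcal M\times\Omega$. If $f^j\to f$ and $P_j\to P$, then $\delta_{f^j}\otimes P_j\to\delta_f\otimes P$ weakly. Hence $L_{n,m}$ is jointly continuous. By bounded convergence, $L=e$.

Lemma 4.2 gives machines $f^i$ with $\inf_ie(f^i,P)\le\underline V(\mathcal C)$ on $\mathcal C$. Lemma 4.3 then gives a frequency machine with
$$e(g,P)\le2\inf_ie(f^i,P)\le2\,\underline V(\mathcal C)\qquad\text{for all }P\in\mathcal C.$$
The other inequalities in (1) are immediate.

Inequality (1) shows that (iv) implies (ii). Clearly (ii) implies (i), and (i) implies (iii) by Lemma 3.3. Under (iii), $e(b^\pi,P_\pi)=0$ for every $\pi$, which gives (iv). *Q.E.D.*

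**Proof of Corollary 4.5.** For each $a\in\mathcal X$, apply Theorem 4.4 with $A=\{a\}$ to the transparent worlds determined by $\mathcal C$. The condition on priors says that (iii) holds for every $a$. A weakly merging law gives (i) for every $a$.

Conversely, suppose that (i) holds for every $a$. The forecasts of the resulting machines have a sum that tends to $1$ almost surely under each member of $\mathcal C$. Normalize them, using the uniform distribution when the sum is zero. These conditional distributions define a weakly merging law. *Q.E.D.*

**Proof of Theorem 4.6.** For $\theta\in[0,1]$, a binary sequence $z$ and a sign $\sigma$, let $P^\sigma_{\theta,z}$ have independent data with
$$p_t=\theta\quad(t\text{ even}),\qquad p_t=\tfrac12+\tfrac\sigma2\big(z_t-\tfrac1t\big)\quad(t\text{ odd}).$$
Let $\mathcal C$ consist of these worlds, with $\sigma=+$ for rational $\theta$ and $\sigma=-$ for irrational $\theta$. This is a Borel parametrization, so $\mathcal C$ is analytic. By (1), it suffices to show that $\underline V\le1/4$ and $\overline V\ge1/2$.

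*The lower value.* Fix a prior $\pi$. The running mean of $X_{t+1}$ over even $t$ converges to $\theta$, so $\sigma$ is almost surely a measurable function of the data. By (F2), there are guesses $\sigma_t$ that are eventually correct $P_\pi$-almost surely. Forecast the running mean on even days and $1/2+\sigma_t/4$ on odd days. The error is at most $1/4$.

*The upper value.* Let $Q^\sigma_\theta$ be the mixture of $P^\sigma_{\theta,z}$ in which the $z_t$, for odd $t$, are independent and equal $1$ with probability $1/t$. The outcomes following odd days are then fair and independent. So $Q^+_\theta$ and $Q^-_\theta$ have the same data law.

Fix a machine $f$ and define a function of the data by
$$u=\sup\Big\{q\in[0,1]:\ \sum_{t\text{ odd}}t^{-1}1\{f_t\ge q\}=\infty\Big\}.$$
The bit $z_t$ is independent of $X^t$ and of the earlier bits of $z$. By (F1), the following hold almost surely for all rational $q$.

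- If $q<u$, infinitely many odd days have $z_t=1$ and $f_t\ge q$.
- If $q>u$, infinitely many odd days have $z_t=1$ and $f_t<q$.

Along the odd days with $z_t=1$, $p_t$ tends to $0$ under $Q^-_\theta$ and to $1$ under $Q^+_\theta$. Hence
$$e(f,Q^-_\theta)+e(f,Q^+_\theta)\ge E[u]+E[1-u]=1.\tag{5}$$

Suppose that $\sup_{P\in\mathcal C}e(f,P)<c<1/2$, and put
$$\Theta^\sigma=\bigcup_n\Big\{\theta:\ E_{Q^\sigma_\theta}\sup_{t\ge n}|f_t-p_t|\le c\Big\}.$$
Each expectation is a supremum of continuous functions of $\theta$, so $\Theta^\sigma$ is a countable union of closed sets. By the choice of $c$, $\Theta^+$ contains the rationals and $\Theta^-$ contains the irrationals. By (5), the two sets are disjoint. So $\Theta^-$ is the set of irrationals, contrary to (F4). *Q.E.D.*

**Proof of Theorem 4.7.** Divide the data into rounds $m=1,2,\dots$. Round $m$ consists of $m$ *coin bits* followed by one *marker bit*. The *level* of a round is $2$ plus the number of earlier markers equal to $1$. For a set $J$ of positive integers, generate a round $m$ of level $k$ as follows.

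- If $m\notin J$, the coin bits are fair and independent, and the marker is $0$.
- If $m\in J$, a *burst* occurs with probability $2^{-k}$. In a burst all coin bits are $1$, and otherwise they are fair and independent. Independently, the marker is $1$ with probability $1/k$.

Let $P_J$ be the transparent world with this data law, and put $\mathcal C=\{P_J:J\text{ infinite}\}$. The map $J\mapsto P_J$ is continuous. It is injective, because $m\in J$ exactly when the marker of round $m$ can be $1$. Its domain is compact, so $\mathcal C$ is Borel, and priors on $\mathcal C$ correspond to laws of a random infinite set $J$.

*Step 1: the class is learnable.* Forecast $1/2$ for coin bits and $1/k$ for markers, where $k$ is the current level. Let $J$ be infinite. The number of rounds in $J$ spent at level $k$ is geometric with mean $k$. So the level tends to infinity, and the expected number of bursts is $\sum_{k\ge2}k2^{-k}<\infty$.

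For a marker, the true probability is $0$ or $1/k$, so the error tends to zero. For a coin bit, $p_t-1/2$ is half the conditional probability, given the data, that the current round is a burst. There are finitely many bursts, so this tends to zero by (F3).

*Step 2: a Bayesian errs infinitely often when $J$ is finite.* Fix a prior $\pi$. Let $\rho$ be the joint law of $J$, the bursts and the data. Call a finite set $H$ *admissible* if $\pi(J\supseteq H)>0$. The empty set is admissible. Since $J$ is infinite, every admissible $H$ has admissible extensions $H\cup\{n\}$ with $n$ arbitrarily large.

Let $H$ be admissible. A string of positive $P_H$-probability has positive $P_J$-probability for every $J\supseteq H$, and hence positive $\rho$-probability. We claim that, $P_H$-almost surely, the Bayesian forecasts at least $3/4$ for infinitely many coin bits.

Let $\lambda_m$ be the $\rho$-conditional probability that $m\in J$, given the data before round $m$. Let $R_m$ be the likelihood ratio of $\rho$ to $P_H$ for the data through round $m$. Then, $P_H$-almost surely, $R_m>0$ for all $m$, and
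$$R_m\ge(1-\lambda_m)R_{m-1}\qquad\text{for }m\notin H.$$
Infinitely many markers equal $1$ under $\rho$, and finitely many under $P_H$. The data laws are thus singular, so $R_m\to0$ $P_H$-almost surely. It follows that $\sum_m\lambda_m=\infty$ $P_H$-almost surely.

The $\rho$-conditional probability of a burst in round $m$ is $\beta_m=2^{-k}\lambda_m$, where $k$ is the level. Under $P_H$ the level is eventually constant, so $\sum_m\beta_m=\infty$. The sum still diverges when restricted to rounds with $\beta_m\ge2^{1-m}$.

Consider such a round $m\notin H$, and put $j=\lceil\log_2(1/\beta_m)\rceil\le m-1$. Under $P_H$, the round begins with $j$ ones with conditional probability $2^{-j}\ge\beta_m/2$. After these ones, the Bayesian's probability of a burst is
$$\frac{\beta_m}{\beta_m+(1-\beta_m)2^{-j}}\ge\frac12.$$
Its forecast for the next coin bit is then at least $3/4$. The claim follows from (F1).

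*Step 3: an infinite set.* Start with $H_0=\emptyset$ and $n_0=0$. Given an admissible $H_i$, choose $n_{i+1}>n_i$ so that $H_{i+1}=H_i\cup\{n_{i+1}\}$ is admissible. By Step 2, we can take $n_{i+1}$ so large that, with $P_{H_i}$-probability at least $1-2^{-i}$, some coin bit in a round strictly between $n_i$ and $n_{i+1}$ receives a forecast of at least $3/4$.

Put $J=\bigcup_iH_i$. The laws $P_J$ and $P_{H_i}$ agree before round $n_{i+1}$. In the rounds strictly between $n_i$ and $n_{i+1}$, each coin bit has true probability $1/2$. The Borel–Cantelli lemma now gives infinitely many errors of size at least $1/4$, $P_J$-almost surely. The last assertion of the theorem follows from the admissibility of each $H_i$. *Q.E.D.*

**Proof of Theorem 4.9.** Let $\Delta(P,P')$ be the total variation distance between the data laws. A class is dominated if and only if it is separable for $\Delta$. One direction follows from the separability of $L^1$, and the other by mixing a dense sequence.

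*(i) implies (iii).* Only domination needs proof. Let $f$ learn $\mathcal C$ at rate $r$. For each finite string $x$, let $R_x$ be the law that outputs $x$ and then draws each bit with the probability forecast by $f$. Let $R$ be a mixture of all the $R_x$ with positive weights.

Fix $P\in\mathcal C$, and adjoin independent uniform variables $W_t$. Put
$$U_t=\begin{cases}p_tW_t,&X_{t+1}=1,\\ p_t+(1-p_t)W_t,&X_{t+1}=0.\end{cases}$$
Given $\mathcal B_t$ and $W_0,\dots,W_{t-1}$, the variable $U_t$ is uniform. Hence the $U_t$ are independent and uniform, and $X_{t+1}=1\{U_t<p_t\}$ almost surely.

The event $X_{t+1}\ne1\{U_t<f_t\}$ has conditional probability $|f_t-p_t|$. These probabilities are almost surely summable, so by (F1) the event occurs finitely often.

Let $X^{(x)}$ be the sequence that starts with $x$ and then produces each bit by comparing $U_t$ with the forecast of $f$ on its own past. Its law is $R_x$. We have shown that almost surely $X=X^{(x)}$ for some $x$. Therefore $P^X(N)\le\sum_xR_x(N)$ for every data event $N$, and $P^X\ll R$.

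*(iii) implies (i).* Choose a $\Delta$-dense sequence $P_1,P_2,\dots$ in $\mathcal C$, and machines $f^i$ that learn $P_i$ at rate $r$. The law $\rho=\sum_i2^{-i}P_i^X$ dominates $\mathcal C$. Let $I$ be the least $i$ for which the density $dP_i^X/d\rho$ is positive. Take guesses $I_t$ from (F2), and forecast $f_t=f^{I_t}_t$.

Fix $P\in\mathcal C$ and $i$, and let $h$ learn both $P$ and $P_i$ at rate $r$. The data event $\{f^i_t-h_t=o(r_t)\}$ has $P_i$-probability one. The density of $P_i^X$ is positive on $\{I=i\}$, so on that set the event holds $\rho$-almost surely, and hence $P$-almost surely. Thus, $P$-almost surely on $\{I=i\}$, we eventually have $f_t=f^i_t$, and
$$f^i_t-p_t=(f^i_t-h_t)+(h_t-p_t)=o(r_t).$$
Taking the union over $i$ shows that $f$ learns $P$ at rate $r$. Neither implication so far uses analyticity.

*(i) implies (ii).* This is immediate.

*(ii) implies (iii).* Priors on at most two points give the condition on subclasses. Suppose that $\mathcal C$ is not dominated. Then, for some $\varepsilon>0$, it is not a countable union of sets of $\Delta$-diameter at most $\varepsilon$. Repeat Step 2 of the proof of Lemma 4.2, now calling these sets small. For each cylinder $O$ that meets the kernel $K$, the set $\varphi(O\cap K)$ contains two worlds at distance greater than $\varepsilon$.

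The distance $\Delta$ is a supremum over events involving finitely many bits, so it is lower semicontinuous. Hence $O$ has two longer subcylinders, both meeting $K$, such that any two worlds taken from their respective images are more than $\varepsilon$ apart. Iterate, and choose a branch by fair coin tosses. This gives a nonatomic prior $\pi$ on a compact subset of $\mathcal C$ whose distinct members are more than $\varepsilon$ apart.

A machine that learns $P_\pi$ at rate $r$ learns $\pi$-almost every world at that rate. It therefore learns uncountably many members of this subset. By the first implication they form a dominated, and hence separable, class. This is a contradiction. *Q.E.D.*

**Proof of Theorem 4.10.** If $\liminf_tr_t>0$, then learning at rate $r$ is ordinary learning, and Theorem 4.4 applies. If $\sum_tr_t<\infty$, Theorem 4.9 applies. Suppose then that $\liminf_tr_t=0$ and $\sum_tr_t=\infty$.

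Put $\gamma_t=r_t+2^{-t}$, and choose an infinite set $T$ with $\sum_{t\in T}\gamma_t\le1/2$. Then $\sum_{t\notin T}r_t=\infty$. For $t\notin T$ put
$$s_t=\frac{r_t}{1+\sum_{u\le t,\,u\notin T}r_u}.$$
Then $s_t=o(r_t)$, and $\sum_{t\notin T}s_t=\infty$ by the Abel–Dini theorem.

For $\theta\in[0,1]$ and $j\in\{0,1\}$, let $P^j_\theta$ have independent data, with $p_t=\theta s_t$ off $T$ and $p_t=j\gamma_t$ on $T$. Let $\mathcal C$ consist of $P^1_\theta$ for rational $\theta$ and $P^0_\theta$ for irrational $\theta$. This class is analytic.

Write $\Sigma_t=\sum_{u\le t,\,u\notin T}s_u$. The series $\sum s_t/\Sigma_t^2$, taken over $t\notin T$ with $s_t>0$, converges. By Kolmogorov's strong law, almost surely
$$\Sigma_t^{-1}\sum_{u\le t,\,u\notin T}X_{u+1}\to\theta.$$
So $j$ is a measurable function of the data. Given a prior $\pi$, take eventually correct guesses $j_t$ from (F2). Forecasting $0$ off $T$ and $j_t\gamma_t$ on $T$ learns $P_\pi$ at rate $r$. Thus $\mathcal C$ is subjectively learnable at rate $r$.

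Suppose that one machine $f$ learns $\mathcal C$ at rate $r$. For irrational $\theta$, we have $f_t\le\gamma_t/2$ for all large $t\in T$, $P^0_\theta$-almost surely. For rational $\theta$, we have $f_t>\gamma_t/2$ for all large $t\in T$, $P^1_\theta$-almost surely.

The data law of $P^0_\theta$ is that of $P^1_\theta$ conditioned on $X_{t+1}=0$ for all $t\in T$, an event of probability at least $1/2$. So the statement for rational $\theta$ also holds $P^0_\theta$-almost surely. The polynomials $\theta\mapsto P^0_\theta(f_t>\gamma_t/2)$ therefore converge along $T$ to the indicator of the rationals, contrary to (F4). *Q.E.D.*

**Proof of Theorem 4.11.** In both parts, the worst-case loss of any forecaster is at least the right side. We construct a forecaster that attains it.

(a) Apply Lemma 4.2 to
$$L_{n,m}(f,P)=E_P\max_{n\le t\le m}\frac1t\sum_{s<t}(f_s-p_s)^2.$$
Its hypotheses hold as in Theorem 4.4, and $L=\bar e$. Let $f^i$ be the resulting machines. Let $g_t$ be the average of the $f^i_t$ with weights proportional to
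$$w_{i,t}=2^{-i}\exp\Big(-\tfrac12\sum_{s<t}(f^i_s-Y_{s+1})^2\Big).$$
The function $e^{-x^2/2}$ is concave on $[-1,1]$, so $\sum_iw_{i,t+1}\le e^{-(g_t-Y_{t+1})^2/2}\sum_iw_{i,t}$. Hence
$$\sum_{s<t}\big[(g_s-Y_{s+1})^2-(f^i_s-Y_{s+1})^2\big]\le2i\log2.$$
Replacing $Y_{s+1}$ by $p_s$ adds $2(g_s-f^i_s)(Y_{s+1}-p_s)$ to each summand. These are bounded martingale differences, so their averages tend to zero almost surely. Thus $\bar e(g,P)\le\inf_i\bar e(f^i,P)$ in every world.

(b) Let $\upsilon$ be the uniform i.i.d. law, and let $\mathcal M$ be the compact convex set of laws of the form $(\rho+\upsilon)/2$. Replacing $\rho$ by $(\rho+\upsilon)/2$ raises $d_t$ by at most $\log2$. So restricting to $\mathcal M$ does not change the right side.

On $\mathcal M$, the functions $L_{n,m}=\max_{n\le t\le m}d_t/t$ are jointly continuous, convex in $\rho$, and lie between $0$ and $\log(2|\mathcal X|)$. Also $L=D$. Let $\rho^i$ be the laws given by Lemma 4.2, and put $\rho=\sum_i2^{-i}\rho^i$. Then $d_t(\rho,\mu)\le d_t(\rho^i,\mu)+i\log2$, so $D(\rho,\mu)\le\inf_iD(\rho^i,\mu)$ for every $\mu$. *Q.E.D.*

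## Appendix B. Literature behind the Results of Section 4

**Frequencies.** Using the narrowest reference class with enough data is an idea of Reichenbach (1949). Noguchi (2015) builds a frequency-based prior from countably many conditioning rules, and Kosoy (2017) builds a forecaster that respects countably many incomplete models. Lemma 4.3 is a quantitative variant of these constructions, and we do not claim its idea as new.

**Countable coverings.** Wu & Santhanam (2020) relate prediction with finitely many errors to coverings by uniformly predictable classes. The kernel in Step 2 of Lemma 4.2 is a standard device of descriptive set theory, used in covering theorems such as that of Solecki (1994). Lemma 4.2 combines it with finite minimax lotteries to produce one prior.

For classes of deterministic sequences, the upper value in Theorem 4.11(b) is packing dimension up to normalization (Athreya et al., 2007). In that case the equality corresponds to known results on measures carried by analytic sets (Joyce & Preiss, 1995). The weighted average in part (a) is standard (Cesa-Bianchi & Lugosi, 2006).

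**Counterexamples.** Bailey (1976) shows that the stationary ergodic processes are not learnable, and Step 3 of Theorem 4.7 uses the same kind of construction in stages. Al-Najjar & Shmaya (2014) give a prior on ergodic processes whose Bayesian is not self-assured. Theorem 4.4 shows that such a prior exists for every analytic class that is not learnable.

Ryabko & Hutter (2008) show that mixing a good predictor with another law can destroy convergence. In Theorem 4.7, every mixture of the class fails. The obstruction from rational and irrational parameters in Theorems 4.6 and 4.10 comes from the testing problem of Cover (1973) and Dembo & Peres (1994).

**Domination.** Domination characterizes prediction of the entire future in total variation (Blackwell & Dubins, 1962; Kalai & Lehrer, 1994; Ryabko, 2009). Theorem 4.9 identifies what exact learning requires in addition.

## Appendix C. Justification of the Assumptions

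**Countable observations.** Kim (2024) also works with countably many states. We use countability to make the space of machines compact and the finite-horizon losses continuous. We make no claim for uncountable observation spaces.

**Analyticity.** A set is *universally null* if it has outer measure zero for every nonatomic Borel probability measure. Grzegorek (1980) proves in ZFC that there are sets $U,N\subseteq\{0,1\}^{\mathbb N}$ of equal cardinality such that $U$ is universally null and $N$ is not null for fair coin tossing. In particular, $U$ is uncountable.

Consider the deterministic worlds given by the sequences in $U$. Every prior on them is discrete, and its posterior concentrates on the true atom. So every Bayesian is self-assured. However, a machine learns only countably many deterministic sequences, since each is recovered from a finite prefix by rounding the forecasts. Thus Theorem 4.4 fails for this class.

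For Theorem 4.11(b), we use a graph construction known from the study of universally null sets of large dimension (see Zindulka, 2012). Take a bijection $\psi:U\to N$, and consider the point masses at the sequences $(u,\psi(u))$ over the alphabet $\{0,1\}^2$. Projection to the first coordinate is injective, so every prior is again discrete. Its mixture has loss zero at each atom, and the lower value is $0$.

Suppose that a law $\rho$ had loss below $\log2$ at every member. Its second marginal $\rho_2$ would satisfy $2^t\rho_2(y_1\cdots y_t)\to\infty$ for all $y\in N$. By martingale convergence, $N$ would be null. So the upper value is at least $\log2$.

## Appendix D. Further Remarks

**Turing machines.** Suppose that a Turing machine with rational outputs learns a class. The attributes built from it in Lemma 4.3 are uniformly computable. Conversely, a uniformly computable reference system has a computable frequency machine. So the equivalence of (i) and (ii) in Theorem 4.4 also holds for Turing machines, and for arbitrary classes.

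The implication from (iii) does not hold for Turing machines. A class containing one noncomputable deterministic sequence satisfies (iii), but a Turing machine that learned it would make the sequence computable.

**Calibration.** Our proofs do not use Case 3 of Theorem 4.17 in Kim (2024), which derives eventual exact correctness from almost sure calibration. Under our definitions that implication fails. For independent data with $p_t=1/2+2^{-t-2}$, the constant forecast $1/2$ is almost surely calibrated and is wrong on every day. This is why exact learning needs the separate argument of Theorem 4.9.

**Divergence in Theorem 4.7.** For the machine in Step 1 of the proof, the Kullback–Leibler divergence between the true and forecast distributions of the next bit tends to zero almost surely. For each Bayesian it fails to do so in some world, by Pinsker's inequality. So the theorem also holds for this criterion.

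**Worst priors.** Ryabko (2016) also asks whether Nature has an optimal prior. She need not, even for a Borel class. For $k\ge2$, let $\rho_k$ be the uniform law on binary sequences that vanish at all multiples of $k$. Let $\mathcal C$ consist of the point masses at all these sequences, for all $k$.

For any law $\rho$, the ratio $\rho(X^t)/\rho_k(X^t)$ is bounded $\rho_k$-almost surely. So the prior $\rho_k$ forces loss $(1-1/k)\log2$, and the value of $\mathcal C$ is $\log2$. But a mixture of all the $\rho_k$ has loss strictly below $\log2$ at every member. Hence no prior attains the value.
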